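# An elementary proof of continuity with respect to the speed for optimal ship forms in a bounding box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hulls which minimize the sum of the Dirichlet energy and of Michell's wave resistance in a bounded box, for a prescribed volume and a bound on the area of the support. Dambrine and Pierre proved that, up to subsequences, these hulls vary continuously in $H^1$ with the Froude number $Fr$, for a positive continuous drag coefficient $C_F$. They also proved that the hulls approach minimizers of the Dirichlet energy as $Fr\to+\infty$, provided that $Fr^2C_F\to+\infty$. We derive both theorems, under the same assumptions, from one elementary pointwise bound on the integrand in Michell's formula. No property of Michell's kernel is needed. As a complement, we identify the limit $Fr\to0$ when $1/C_F$ grows at most like a power of $1/Fr$.

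## 1. Introduction

This paper concerns the way in which a ship hull of least resistance changes with the speed for which it is designed. The resistance has two parts. The wave part is given by Michell's formula for thin ships [7], and the viscous part reduces, after linearization, to the Dirichlet energy of the function describing the hull.

For a hull function defined on a *fixed* domain, the analysis of this model goes back to Krein and Sizov (see [8]). Dambrine, Pierre and Rousseaux [5] showed that on a rectangle the optimal hull is a continuous function of the speed, when Michell's integral is *truncated* to a bounded interval. Dambrine and Pierre [3] then allowed the support of the hull to vary inside a bounding box, under an area constraint, and they obtained the existence and the local Hölder regularity of minimizers.

In [4], the same authors treated the dependence on the speed for a variable support and for the full integral. Their main theorem [4, Theorem 4.3] states that optimal hulls depend continuously on the speed, up to subsequences. Its proof writes the wave resistance as a double integral with a singular kernel. It relies on the analysis in [3, Appendix A], which justifies this representation and shows that the kernel is in $L^q$ for $q<5/4$. A dilation argument and a Sobolev embedding are then applied. The limit of large speeds [4, Theorem 4.5] requires a second argument, based on a splitting of the integral, a trace theorem and the Fourier transform in $L^2$. We know of no other proof of these results.

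Our aim is to prove both theorems at once, directly from Michell's formula. We show that the squared wave amplitude is $O(\lambda^{-5})$, uniformly for hulls of bounded Dirichlet energy in the box, where $\lambda$ is the integration variable. Continuity then follows from dominated convergence, and the limit of large speeds is read from the constant in the bound.

The closest earlier argument is [5, Lemma 3.5], where dominated convergence is applied to the truncated integral. In our notation, the estimate used there [5, (3.1)] is $O(\lambda^{-4})$, which gives a logarithmically divergent bound for the full integral. It involves only the horizontal derivative of the hull. We gain the missing power of $\lambda$ by using both derivatives, through the classical one-dimensional inequality $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ of Agmon and Gagliardo–Nirenberg type. The passage from functionals to minimizers is the usual one in $\Gamma$-convergence [1], as in [4, 5].

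The problem is recalled in Section 2, and the estimate is established in Section 3. In Section 4, we deduce the two theorems of [4]. Section 5, which is not needed for this proof, deals with small speeds. For a drag coefficient with a polynomial lower bound, and in particular for a constant one, it settles a question left open in [4, Remark 4.7].

## 2. Statement of the optimization problem

**2.1. Function spaces.** We use the nondimensional framework of [4]. The bounding box $D$ is a bounded open subset of the $(x,z)$-plane, symmetric about the $x$-axis, with Lebesgue measure $|D|>1$. Its boundary is arbitrary. We fix $L>0$ such that $D\subset I\times\mathbb R$ for an interval $I$ of length $L$.

Functions in $H_0^1(D)$ are extended by zero outside $D$. We set
$$J_0(u)=\int_D|\nabla u|^2\,dxdz,\qquad \Omega_u=\{(x,z)\in D:\ u(x,z)\ne0\}.$$
By Poincaré's inequality, $J_0^{1/2}$ is an equivalent Hilbert norm on $H_0^1(D)$. By Rellich's theorem, the inclusion $H_0^1(D)\subset L^2(D)$ is compact (see, e.g., [2]).

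**2.2. The resistance functionals.** The speed enters through $\alpha=1/Fr^2>0$, where $Fr$ is the area Froude number. The viscous drag coefficient is a continuous function $C_F:(0,+\infty)\to(0,+\infty)$. For $u\in H_0^1(D)$, the wave amplitude is
$$T_u^\alpha(\lambda)=\int_D u(x,z)\,e^{-i\lambda\alpha x}e^{-\lambda^2\alpha|z|}\,dxdz,\tag{2.1}$$
and the normalized wave resistance is
$$J^\alpha_{wave}(u)=\frac{4\alpha^4}{\pi C_F(\alpha)}\int_1^\infty|T_u^\alpha(\lambda)|^2\frac{\lambda^4}{\sqrt{\lambda^2-1}}\,d\lambda.\tag{2.2}$$
To include infinite speed, we put $J^0_{wave}=0$. For every $\alpha\ge0$, the total resistance is $J^\alpha=J_0+J^\alpha_{wave}$.

**2.3. The problem in a bounding box.** The admissible hulls form the set
$$C^+(D)=\Big\{v\in H_0^1(D):\ v\text{ is even in }z,\ \ v\ge0\text{ a.e.},\ \int_Dv=1,\ \ |\Omega_v|\le1\Big\}.$$
It is not empty, since it contains a normalized sum of a small bump function and its reflection. For $\alpha\ge0$, the problem is
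$$(\mathcal P_\alpha)\qquad\text{minimize }J^\alpha\text{ over }C^+(D).$$

**Remark 2.1.** The limit problem $(\mathcal P_D^0)$ of [4] is $(\mathcal P_0)$ without the constraint $v\ge0$. As observed in [4, Section 3.1], this makes no difference. If $v$ satisfies the other constraints, then $\int_D|v|\ge1$, so $w=|v|/\int_D|v|$ lies in $C^+(D)$ and $J_0(w)\le J_0(v)$. Hence every solution of $(\mathcal P_0)$ solves $(\mathcal P_D^0)$.

## 3. An estimate for the wave resistance

The whole proof rests on the following bound.

**Lemma 3.1.** *For all $u\in H_0^1(D)$, $\alpha>0$ and $\lambda\ge1$,*
$$|T_u^\alpha(\lambda)|^2\le\frac{2L}{\alpha^3\lambda^5}\,J_0(u).\tag{3.1}$$
*Consequently,*
$$J^\alpha_{wave}(u)\le\frac{4L\alpha}{C_F(\alpha)}\,J_0(u).\tag{3.2}$$

*Proof.* For fixed $\alpha$ and $\lambda$, both sides of (3.1) are continuous on $H_0^1(D)$, so we may assume that $u\in C_c^\infty(D)$. Put $\xi=\alpha\lambda$ and
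$$f(z)=\int_Iu(x,z)e^{-i\xi x}\,dx.$$
An integration by parts gives $i\xi f=\int_Iu_xe^{-i\xi x}dx$, and a differentiation gives $f'=\int_Iu_ze^{-i\xi x}dx$. By the Cauchy–Schwarz inequality on $I$,
$$2\xi|f||f'|\le\xi^2|f|^2+|f'|^2\le L\int_I|\nabla u(x,\cdot)|^2\,dx.$$
Since $f$ has compact support, it follows that for every $z$,
$$|f(z)|^2=\frac12\int_{-\infty}^z(|f|^2)'-\frac12\int_z^{\infty}(|f|^2)'\le\int_{\mathbb R}|f||f'|\le\frac{L}{2\xi}J_0(u).$$
Therefore
$$|T_u^\alpha(\lambda)|^2=\Big|\int_{\mathbb R}f(z)e^{-\lambda^2\alpha|z|}\,dz\Big|^2\le\frac{L\,J_0(u)}{2\alpha\lambda}\Big(\frac2{\alpha\lambda^2}\Big)^2,$$
which is (3.1). For any $u\in H_0^1(D)$, we obtain (3.2) by inserting (3.1) in (2.2), because the substitution $\lambda=1/\cos\theta$ gives
$$\int_1^\infty\frac{d\lambda}{\lambda\sqrt{\lambda^2-1}}=\frac\pi2.\tag{3.3}$$
This ends the proof. □

## 4. Dependence on the speed

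In this section, $(\alpha_n)$ is a sequence of positive numbers such that
$$\alpha_n\to\alpha\in[0,+\infty),\qquad\text{and}\qquad\frac{\alpha_n}{C_F(\alpha_n)}\to0\ \text{ if }\alpha=0.\tag{4.1}$$

**4.1. Convergence of the wave resistance.** Since (3.1) is uniform on bounded sets, the hull and the speed may vary together.

**Lemma 4.1.** *Assume (4.1). If $v_n\to v$ weakly in $H_0^1(D)$, then $J^{\alpha_n}_{wave}(v_n)\to J^\alpha_{wave}(v)$.*

*Proof.* The sequence $J_0(v_n)$ is bounded. If $\alpha=0$, the claim follows from (3.2).

Let $\alpha>0$. For fixed $\lambda$, the exponential factor in (2.1) converges uniformly on $D$ as $\alpha_n\to\alpha$, so $T^{\alpha_n}_{v_n}(\lambda)\to T^\alpha_v(\lambda)$. By (3.1), the integrands in (2.2) are bounded by $C/(\lambda\sqrt{\lambda^2-1})$, with $C$ independent of $n$. This function is integrable by (3.3). We conclude by dominated convergence and by the continuity of $C_F$. □

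**4.2. Convergence of the optimal hulls.** We can now prove the main result. The case $\alpha>0$ is [4, Theorem 4.3]. In view of Remark 2.1, the case $\alpha=0$ gives [4, Theorem 4.5].

**Theorem 4.2.** *Assume (4.1), and let $u_n$ solve $(\mathcal P_{\alpha_n})$ for each $n$. Then a subsequence of $(u_n)$ converges strongly in $H_0^1(D)$, and its limit solves $(\mathcal P_\alpha)$.*

*Proof.* For every $v\in C^+(D)$, we have
$$J_0(u_n)+J^{\alpha_n}_{wave}(u_n)\le J^{\alpha_n}(v).\tag{4.2}$$
The right-hand side tends to $J^\alpha(v)<+\infty$ by Lemmas 3.1 and 4.1, so $(u_n)$ is bounded in $H_0^1(D)$. We pass to a subsequence which converges to some $u$ weakly in $H_0^1(D)$, strongly in $L^2(D)$ and almost everywhere. The limit is even in $z$, nonnegative, and has integral $1$. At almost every point of $\Omega_u$ we have $u_n\neq0$ for large $n$, so Fatou's lemma yields $|\Omega_u|\le\liminf_n|\Omega_{u_n}|\le1$. Hence $u\in C^+(D)$.

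The weak lower semicontinuity of $J_0$, followed by (4.2) and Lemma 4.1, gives
$$J_0(u)\le\limsup_nJ_0(u_n)\le J^\alpha(v)-J^\alpha_{wave}(u)\qquad\text{for all }v\in C^+(D).\tag{4.3}$$
Comparing the two ends, we see that $u$ solves $(\mathcal P_\alpha)$. The choice $v=u$ gives $\limsup_nJ_0(u_n)\le J_0(u)$. Together with weak convergence in the Hilbert space $H_0^1(D)$, this implies strong convergence. □

**Remark 4.3.** Problem $(\mathcal P_\alpha)$ has a solution for every $\alpha\ge0$, as shown in [3]. This also follows from the above: $C^+(D)$ is weakly sequentially closed, and $J^\alpha$ is coercive and weakly sequentially lower semicontinuous.

**Remark 4.4.** Let $m_\alpha$ be the minimum in $(\mathcal P_\alpha)$. Applying (3.2) to a solution of $(\mathcal P_0)$, we find
$$m_0\le m_\alpha\le\Big(1+\frac{4L\alpha}{C_F(\alpha)}\Big)m_0\qquad(\alpha>0).$$
For constant $C_F$, this gives the rate $m_\alpha-m_0=O(Fr^{-2})$ at large speeds.

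## 5. A complement for small speeds

As $\alpha\to+\infty$ with $C_F$ constant, the wave resistance of a smooth hull tends to zero [4, Remark 4.7]. To draw a conclusion about optimal hulls, we need to approximate an admissible hull by smooth ones without violating the area constraint. We do so by the usual truncation and mollification.

We use two standard facts. The map $w\mapsto w^+=\max(w,0)$ is continuous on $H^1(D)$, and $\nabla w^+=\chi_{\{w>0\}}\nabla w=\chi_{\{w\ge0\}}\nabla w$ almost everywhere (see [6, Section 7.4] for this formula, from which the continuity follows by dominated convergence).

**Lemma 5.1.** *The set $C^+(D)\cap C_c^\infty(D)$ is dense in $C^+(D)$ for the $H^1$ norm.*

*Proof.* Let $v\in C^+(D)$ and $\varepsilon>0$. The function $v-(v-\varepsilon)^+=\min(v,\varepsilon)$ is a nonzero element of $H_0^1(D)$, with gradient $\chi_{\{0<v<\varepsilon\}}\nabla v$. This has two consequences. First, $(v-\varepsilon)^+\to v$ in $H^1$ as $\varepsilon\to0$. Second, $|\{0<v<\varepsilon\}|>0$, and so $|\{v\ge\varepsilon\}|<1$.

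Choose $\varphi_k\in C_c^\infty(D)$ converging to $v$ in $H^1$ and almost everywhere. By taking even parts, we may assume that $\varphi_k$ is even in $z$. The functions $w_k=(\varphi_k-\varepsilon)^+$ tend to $(v-\varepsilon)^+$ in $H^1$, and $w_k$ is supported in the compact set $K_k=\{\varphi_k\ge\varepsilon\}\subset D$. Since $|D|$ is finite, the reverse Fatou lemma gives
$$\limsup_k|K_k|\le|\{v\ge\varepsilon\}|<1.$$

Fix $k$ so large that $|K_k|<1$. For small $\delta$, the closed $\delta$-neighbourhood of $K_k$ lies in $D$ and has area less than $1$. The convolution of $w_k$ with a nonnegative radial mollifier of radius $\delta$ is supported in this neighbourhood. It is nonnegative and even in $z$, and it tends to $w_k$ in $H^1$ as $\delta\to0$.

Choosing $\varepsilon$, $k$ and $\delta$ in this order, we approximate $v$ by functions in $C_c^\infty(D)$ which satisfy every constraint except possibly that on the volume. Their integrals tend to $1$, so it suffices to divide each function by its integral. □

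**Theorem 5.2.** *Assume that $C_F(\alpha)\ge c\,\alpha^{-p}$ for all $\alpha\ge1$, with constants $c>0$ and $p\ge0$. Let $\alpha_n\to+\infty$, and let $u_n$ solve $(\mathcal P_{\alpha_n})$ for each $n$. Then a subsequence of $(u_n)$ converges strongly in $H_0^1(D)$, and its limit solves $(\mathcal P_0)$.*

*Proof.* Let $\varphi\in C^+(D)\cap C_c^\infty(D)$, and fix an integer $k$ with $2k>4+p$. Integrating by parts $k$ times with respect to $x$, we get
$$|T_\varphi^\alpha(\lambda)|\le(\alpha\lambda)^{-k}\|\partial_x^k\varphi\|_{L^1(D)}.$$
By (2.2), $J^\alpha_{wave}(\varphi)=O(\alpha^{4+p-2k})$ as $\alpha\to+\infty$. Since $J_0(u_n)\le J^{\alpha_n}(\varphi)$, it follows that $\limsup_nJ_0(u_n)\le J_0(\varphi)$. By Lemma 5.1,
$$\limsup_nJ_0(u_n)\le J_0(v)\qquad\text{for all }v\in C^+(D).$$
As in the proof of Theorem 4.2, a subsequence converges weakly to some $u\in C^+(D)$. Lower semicontinuity shows that $u$ solves $(\mathcal P_0)$, and the choice $v=u$ shows that the convergence is strong. □
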